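\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\bt}{\bar{\theta}}
\newcommand{\bT}{\overline{\Theta}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{property}{Property}

\title{A Single Descent Argument for Decentralized SGD\\ under Neighborhood Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized Stochastic Gradient Descent (D-SGD) slows down when the agents hold different data. \citet{lebars} bounded this slowdown in terms of \emph{neighborhood heterogeneity}, a quantity that depends on both the data and the communication graph. Their proof takes six lemmas and treats convex and non-convex objectives separately. We prove both cases at once, in three steps of a few lines each. The main observation is that, after rescaling, the average of the local gradients satisfies the same deterministic inequality in both cases, and that this inequality matches exactly the progress made in one gradient step. The disagreement between agents is then bounded by the triangle inequality. The proof is self-contained and keeps the original assumptions, stepsize range and rates. All numerical constants decrease, and the stepsize no longer depends on the number of iterations.
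\end{abstract}

\section{Introduction}

In decentralized learning, agents train a common model by computing on their own data and talking to their neighbors in a graph. The basic method is D-SGD \citep{lian,koloskova}, in which each agent alternates between a stochastic gradient step and a weighted average with its neighbors. Heterogeneous data pull the local models apart, while averaging brings them back together. A convergence analysis has to quantify the balance between these two effects.

\citet[Theorem~1]{lebars} showed that what matters is the heterogeneity left after one round of averaging. Their theorem therefore applies even when individual agents are arbitrarily different, and it is the basis of their method for learning sparse topologies. Its proof follows \citet{koloskova}. It has a descent lemma for convex objectives, another for non-convex ones, a recursion for the squared consensus error, two summation lemmas, and an imported lemma for tuning the stepsize. Much of the computation consists of splitting squared norms into pieces and absorbing the pieces elsewhere.

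In this work, we prove the same theorem without these splittings. Our first simplification concerns the average $g$ of the local gradients. A step along $-g$ decreases a smooth potential $V$ by at least a multiple of $2\langle\nabla V,g\rangle-\|g\|^2$. The original proof estimates the inner product and the squared norm separately, once in each case. We bound their combination directly (Proposition~\ref{prop:key}). With the right scaling, the bound is identical in the two cases, and the rest of the proof never uses convexity.

Our second simplification concerns the consensus error. We follow its root mean square, which is a norm. The triangle inequality then gives a linear recursion in which smoothness, mixing and neighborhood heterogeneity are each used once.

\section{Related Work}

\textbf{Convergence of D-SGD.}
The decomposition of D-SGD into an averaged iterate and a consensus error is standard \citep{lian,koloskova}, and we keep it. The result we prove is due to \citet{lebars}. Concurrently, \citet{dandi} obtained similar rates with a noiseless version of neighborhood heterogeneity. More recently, \citet{takezawa} expressed the noise term through the whole spectrum of a fixed symmetric mixing matrix. Neither statement contains the theorem studied here. The first has a second-order noise term that remains even on the complete graph, and the second depends on the heterogeneity of individual agents.

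\textbf{Short analyses of related problems.}
\citet{fieldguide} give a short proof for Local SGD with convex objectives. \citet{larsson} analyze decentralized gradient methods through contraction mappings, for strongly convex objectives and undirected graphs. They follow root mean square errors, as we do, and unsquared consensus bounds are classical in the deterministic setting \citep{yuan}. These analyses rely on convexity, whereas ours must also cover non-convex objectives, on directed and time-varying graphs.

\textbf{Inexact gradients and smooth potentials.}
The tools we use are known. Analyzing a stochastic recursion with a general smooth potential is a standard method in stochastic approximation \citep{polyak,karimi}. The non-convex half of Proposition~\ref{prop:key} is the usual polarization step for biased gradients \citep{lian,ajalloeian,alghunaim}. The convex half starts from the fact that gradients taken at shifted points form an inexact oracle \citep{devolder}, which has been used in decentralized optimization by \citet{jakovetic} and \citet{rogozin}. We evaluate the oracle inequality at a point borrowed from the textbook proof of co-coercivity \citep[Theorem~2.1.5]{nesterov}. Our contribution is to combine these tools so that both cases reduce to one inequality. We are not aware of an earlier analysis of D-SGD that does so.

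\section{Preliminaries}
\label{sec:prelim}

\textbf{Problem setting.}
We work in the setting of \citet{lebars}. Each of $n$ agents has a data distribution $\mathcal{D}_i$ and a loss $F_i(\theta,Z)$, differentiable in $\theta\in\RR^d$. Together they minimize
\[
f(\theta)\triangleq\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)\triangleq\EE_{Z_i\sim\mathcal{D}_i}F_i(\theta,Z_i).
\]
Let $\theta^\star$ be a minimizer of $f$ and $f^\star=f(\theta^\star)$. As usual, $\EE\nabla F_i(\theta,Z_i)=\nabla f_i(\theta)$, and samples are independent across agents and iterations. The \emph{convex case} is the one where every $f_i$ is convex, as in the original proof. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $J=\frac1n\one\one^\tr$.

\textbf{Decentralized SGD.}
All agents start from the same point $\theta^{(0)}$. At iteration $t$, each agent $j$ draws $Z_j^{(t)}\sim\mathcal{D}_j$, and the local models become
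\begin{equation}
\label{eq:dsgd}
\theta_i^{(t+1)}=\sum_{j=1}^nW^{(t)}_{ij}\Big(\theta_j^{(t)}-\eta\nabla F_j(\theta_j^{(t)},Z_j^{(t)})\Big).
\end{equation}
Here $\eta>0$ is the stepsize and the mixing matrix $W^{(t)}\in[0,1]^{n\times n}$ is doubly stochastic. It need not be symmetric and may vary with $t$. Random mixing matrices are covered in Appendix~\ref{app:random}.

\textbf{General assumptions.}
The four hypotheses below are those of the original theorem. The last two are required of every $W=W^{(t)}$.

\begin{assumption}[$L$-smoothness]
\label{ass:smooth}
For some $L>0$, every map $\theta\mapsto\nabla F_i(\theta,Z)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded variance]
\label{ass:var}
For all $i$ and $\theta$, $\EE\|\nabla F_i(\theta,Z_i)-\nabla f_i(\theta)\|^2\le\sigma_i^2$. We set $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$.
\end{assumption}

\begin{assumption}[Mixing parameter]
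\label{ass:mix}
For some $p\in(0,1]$ and all $M\in\RR^{d\times n}$,
\[
\|MW^\tr-MJ\|_F^2\le(1-p)\|M-MJ\|_F^2.
\]
\end{assumption}

\begin{assumption}[Bounded neighborhood heterogeneity]
\label{ass:het}
For some $\bar\tau\ge0$ and all $\theta$,
\[
\frac1n\sum_{i=1}^n\EE\Big\|\sum_{j=1}^n\Big(W_{ij}-\frac1n\Big)\nabla F_j(\theta,Z_j)\Big\|^2\le\bar\tau^2.
\]
\end{assumption}

\section{Joint Treatment of Convex and Non-Convex Objectives}

We first state the inequality shared by the two cases, and then the convergence theorem that follows from it.

\subsection{A Common Inequality}

We define a \emph{potential} $V$ and a \emph{residual} $R$ by
\begin{equation}
\label{eq:VR}
\begin{aligned}
&\text{convex case:} & V(\theta)&\triangleq\tfrac L2\|\theta-\theta^\star\|^2, & R(\theta)&\triangleq2L\big(f(\theta)-f^\star\big),\\
&\text{non-convex case:}\quad & V(\theta)&\triangleq f(\theta)-f^\star,\quad & R(\theta)&\triangleq\|\nabla f(\theta)\|^2.
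\end{aligned}
\end{equation}
In both cases $V$ is nonnegative, $\nabla V$ is $L$-Lipschitz, and $R$ is the error we want to bound. The following example explains the scaling.

\begin{example}[Mean estimation]
If $F_i(\theta,Z)=\frac L2\|\theta-Z\|^2$, then $f(\theta)-f^\star=\frac L2\|\theta-\theta^\star\|^2$, and the two lines of \eqref{eq:VR} define the same pair $(V,R)$.
\end{example}

In general the two pairs differ, but they obey the same inequality (proof in Appendix~\ref{app:lemmas}).

\begin{proposition}
\label{prop:key}
Let Assumption~\ref{ass:smooth} hold. For arbitrary points $\theta_1,\dots,\theta_n\in\RR^d$, set $\bt=\frac1n\sum_i\theta_i$, $g=\frac1n\sum_i\nabla f_i(\theta_i)$ and $\Delta=\frac1n\sum_i\|\theta_i-\bt\|^2$. Then, in both cases,
\begin{equation}
\label{eq:key}
R(\bt)\le2\langle\nabla V(\bt),g\rangle-\|g\|^2+L^2\Delta.
\end{equation}
\end{proposition}

The important feature of \eqref{eq:key} is the term $-\|g\|^2$. It pays for the second-order term of a gradient step, so we never need an upper bound on $\|g\|$.

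\subsection{Convergence Analysis}

We can now state Theorem~1 of \citet{lebars}, with explicit constants. Its proof is in Appendix~\ref{app:proof}.

\begin{theorem}
\label{thm:main}
Run D-SGD \eqref{eq:dsgd} under Assumptions~\ref{ass:smooth}--\ref{ass:het}, and let $\bt^{(t)}=\frac1n\sum_i\theta_i^{(t)}$. For every stepsize $0<\eta\le\frac p{8L}$ and every $T\ge0$,
\begin{equation}
\label{eq:master}
\frac1{T+1}\sum_{t=0}^T\EE R(\bt^{(t)})\le\frac{2V(\theta^{(0)})}{\eta(T+1)}+\frac{\eta L\bar\sigma^2}{n}+\Big(\frac{3\eta L\bar\tau}{p}\Big)^2.
\end{equation}
In particular, let $r_0=\|\theta^{(0)}-\theta^\star\|^2$ and $f_0=f(\theta^{(0)})-f^\star$. For every $\varepsilon>0$, some constant stepsize $\eta\le\frac p{8L}$, independent of $T$, gives the following guarantee.

\medskip\noindent
\textbf{Convex case:} $\frac1{T+1}\sum_{t=0}^T\EE\big(f(\bt^{(t)})-f^\star\big)\le\varepsilon$ whenever
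\begin{equation}
\label{eq:rateC}
T+1\ge\Big(\frac{2\bar\sigma^2}{n\varepsilon^2}+\frac{3\sqrt{2L}\,\bar\tau}{p\,\varepsilon^{3/2}}+\frac{8L}{p\,\varepsilon}\Big)r_0.
\end{equation}
\textbf{Non-convex case:} $\frac1{T+1}\sum_{t=0}^T\EE\|\nabla f(\bt^{(t)})\|^2\le\varepsilon$ whenever
\begin{equation}
\label{eq:rateNC}
T+1\ge\Big(\frac{16L\bar\sigma^2}{n\varepsilon^2}+\frac{24L\bar\tau}{p\,\varepsilon^{3/2}}+\frac{32L}{p\,\varepsilon}\Big)f_0.
\end{equation}
\end{theorem}

\textbf{Analysis and comparison to prior results.}
The dependence on every parameter is that of \citet{lebars}. Their proof gives the constants $(36,89,24)$ in \eqref{eq:rateC} and $(288,576,96)$ in \eqref{eq:rateNC}, where we have $(2,3\sqrt2,8)$ and $(16,24,32)$. Their stepsize is tuned to $T$ and to $r_0$ or $f_0$. Ours, given in \eqref{eq:eta}, uses none of these.

Table~\ref{tab:compare} compares the two arguments. Beyond the assumptions, we use only the quadratic upper bound for smooth functions, Jensen's inequality, the triangle inequality and the additivity of variances. The argument also adapts easily: Appendix~\ref{app:noise} changes one lemma and obtains the noise dependence of \citet{dandi}.

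\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{lebars} & This paper\\
\midrule
Intermediate results & 6 lemmas, 1 corollary & 2 lemmas, 1 proposition\\
Stochastic descent lemmas & 2 & 1\\
Telescoping arguments & 2 & 1\\
Splittings by Young's inequality & 6 & 0\\
Co-coercivity inequality & quoted & not needed\\
Stepsize tuning lemma & quoted & not needed\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. The splittings include uses of $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.}
\label{tab:compare}
\end{table}

\section{Conclusion}

The convex and non-convex rates of D-SGD under neighborhood heterogeneity are two instances of the single bound \eqref{eq:master}. In its proof, convexity enters only through a deterministic inequality, and the topology only through a scalar linear recursion. The descent step uses nothing about communication except that it preserves averages. It can therefore be reused for any other communication scheme with this property, once a bound on its consensus error is available.

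\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Notations and Overview}

Let $\Theta^{(t)}\in\RR^{d\times n}$ have columns $\theta_i^{(t)}$, and let $\bT^{(t)}=\Theta^{(t)}J$. On random $d\times n$ matrices we use the norm $\rms{M}\triangleq(\frac1n\EE\|M\|_F^2)^{1/2}$. The consensus error is
\[
c_t\triangleq\rms{\Theta^{(t)}-\bT^{(t)}}=\Big(\frac1n\sum_{i=1}^n\EE\|\theta_i^{(t)}-\bt^{(t)}\|^2\Big)^{1/2}.
\]
We write $\EE_t$ for the expectation given everything drawn before iteration $t$. By Assumptions~\ref{ass:smooth}--\ref{ass:var} and induction, the iterates are square integrable, so all expectations below are finite.

The theorem follows from the results of Appendix~\ref{app:lemmas} in this way.
\begin{enumerate}
\item Lemma~\ref{lem:descent}, a consequence of Proposition~\ref{prop:key}, bounds $\EE R(\bt^{(t)})$ by the decrease of $V$, the noise and $c_t$. Lemma~\ref{lem:consensus} gives $c_t\le3\eta\bar\tau/p$.

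\item Insert the second bound in the first and average over $t=0,\dots,T$. The terms in $V$ telescope and $V\ge0$, which gives \eqref{eq:master}.

\item Given $\delta>0$, choose $\eta\le\frac p{8L}$ by
\begin{equation}
\label{eq:eta}
\frac1\eta=\frac{4L\bar\sigma^2}{n\delta}+\frac{6L\bar\tau}{p\sqrt\delta}+\frac{8L}{p}.
\end{equation}
The last two terms of \eqref{eq:master} are then at most $\delta/4$ each. The first is at most $\delta/2$ once $T+1\ge4V(\theta^{(0)})/(\eta\delta)$. This condition is \eqref{eq:rateC} in the convex case with $\delta=2L\varepsilon$, and \eqref{eq:rateNC} in the non-convex case with $\delta=\varepsilon$.
\end{enumerate}

\subsection{Preliminaries and Useful Results}

\begin{property}[Quadratic upper bound]
If $\nabla\varphi$ is $L$-Lipschitz, integrating it along the segment from $x$ to $y$ gives
\begin{equation}
\label{eq:quad}
\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac L2\|y-x\|^2.
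\end{equation}
Under Assumption~\ref{ass:smooth}, this applies to each $f_i$, to $f$ and to $V$.
\end{property}

\begin{property}[Averaged iterate]
\label{prop:avg}
Let $g_t=\frac1n\sum_i\nabla f_i(\theta_i^{(t)})$. Since the columns of $W^{(t)}$ sum to one, averaging \eqref{eq:dsgd} over $i$ gives
\begin{equation}
\label{eq:avg}
\bt^{(t+1)}=\bt^{(t)}-\eta(g_t+\xi_t),\qquad
\xi_t\triangleq\frac1n\sum_{i=1}^n\big(\nabla F_i(\theta_i^{(t)},Z_i^{(t)})-\nabla f_i(\theta_i^{(t)})\big).
\end{equation}
The summands are conditionally independent and centered. Hence $\EE_t\xi_t=0$ and, by Assumption~\ref{ass:var}, $\EE_t\|\xi_t\|^2\le\bar\sigma^2/n$.
\end{property}

Equation~\eqref{eq:avg} involves no mixing matrix, so it also defines $\bt^{(T+1)}$ when only $W^{(0)},\dots,W^{(T-1)}$ are given.

\subsection{Needed Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Convex case.} For any $u\in\RR^d$, inequality \eqref{eq:quad} and then the convexity of $f_i$ give
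\[
f_i(\bt)-\tfrac L2\|\bt-\theta_i\|^2\le f_i(\theta_i)+\langle\nabla f_i(\theta_i),\bt-\theta_i\rangle\le f_i(u)+\langle\nabla f_i(\theta_i),\bt-u\rangle.
\]
Average over $i$ and take $u=\theta^\star+g/L$. Since $\nabla f(\theta^\star)=0$, inequality \eqref{eq:quad} gives $f(u)\le f^\star+\frac1{2L}\|g\|^2$. Therefore
\[
f(\bt)-\tfrac L2\Delta\le f(u)+\langle g,\bt-u\rangle\le f^\star+\langle g,\bt-\theta^\star\rangle-\tfrac1{2L}\|g\|^2.
\]
Multiplying by $2L$ gives \eqref{eq:key}, because $\nabla V(\bt)=L(\bt-\theta^\star)$.

\emph{Non-convex case.} By Jensen's inequality and smoothness,
\[
\|\nabla f(\bt)-g\|^2\le\frac1n\sum_{i=1}^n\|\nabla f_i(\bt)-\nabla f_i(\theta_i)\|^2\le L^2\Delta.
\]
Expanding the square on the left gives \eqref{eq:key}, because $\nabla V=\nabla f$.
\end{proof}

\begin{lemma}[Descent, both cases]
\label{lem:descent}
In the setting of Theorem~\ref{thm:main}, if $\eta\le1/L$, then
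\[
\EE R(\bt^{(t)})\le\frac2\eta\,\EE\big[V(\bt^{(t)})-V(\bt^{(t+1)})\big]+\frac{\eta L\bar\sigma^2}{n}+L^2c_t^2.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:quad} to $V$ along the step \eqref{eq:avg}. By Property~\ref{prop:avg},
\[
\EE_tV(\bt^{(t+1)})\le V(\bt^{(t)})-\eta\langle\nabla V(\bt^{(t)}),g_t\rangle+\frac{\eta^2L}2\Big(\|g_t\|^2+\frac{\bar\sigma^2}n\Big).
\]
Since $\eta L\le1$, this implies
\[
2\langle\nabla V(\bt^{(t)}),g_t\rangle-\|g_t\|^2\le\frac2\eta\big(V(\bt^{(t)})-\EE_tV(\bt^{(t+1)})\big)+\frac{\eta L\bar\sigma^2}n.
\]
Substitute this in \eqref{eq:key}, applied to the points $\theta_i^{(t)}$, and take expectations.
\end{proof}

\begin{lemma}[Consensus]
\label{lem:consensus}
In the setting of Theorem~\ref{thm:main}, if $\eta\le\frac p{8L}$, then $c_t\le3\eta\bar\tau/p$ for all $t$.
\end{lemma}

\begin{proof}
Fix $t$ and let $Q=(W^{(t)})^\tr-J$. Let $G$ and $H$ be the matrices with columns $\nabla F_i(\theta_i^{(t)},Z_i^{(t)})$ and $\nabla F_i(\bt^{(t)},Z_i^{(t)})$, respectively. The update \eqref{eq:dsgd} reads $\Theta^{(t+1)}=(\Theta^{(t)}-\eta G)(W^{(t)})^\tr$. Double stochasticity gives $(W^{(t)})^\tr J=J$ and $JQ=0$, so
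\begin{equation}
\label{eq:split}
\Theta^{(t+1)}-\bT^{(t+1)}=(\Theta^{(t)}-\eta G)Q=\big(\Theta^{(t)}-\bT^{(t)}-\eta(G-H)\big)Q-\eta HQ.
\end{equation}
We now use three of the assumptions, once each.
\begin{itemize}
\item Assumption~\ref{ass:smooth} gives $\rms{G-H}\le Lc_t$.
\item Assumption~\ref{ass:mix} gives $\rms{MQ}\le\sqrt{1-p}\,\rms{M}$ for any $M$, as $I-J$ is an orthogonal projection.
\item Assumption~\ref{ass:het} gives $\rms{HQ}\le\bar\tau$, as $\bt^{(t)}$ is independent of the samples of iteration $t$.
\end{itemize}
By the triangle inequality in \eqref{eq:split},
\[
c_{t+1}\le\sqrt{1-p}\,(1+\eta L)\,c_t+\eta\bar\tau\le\Big(1-\frac p2\Big)\Big(1+\frac p8\Big)c_t+\eta\bar\tau\le\Big(1-\frac p3\Big)c_t+\eta\bar\tau.
\]
Since $c_0=0$, the claim follows by induction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Additional Results and Proofs}

\subsection{Extension to Random Mixing Matrices}
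\label{app:random}

\citet{lebars} also allow $W^{(t)}$ to be a random doubly stochastic matrix, with Assumptions~\ref{ass:mix} and~\ref{ass:het} holding in expectation over it. The matrix is drawn independently of the past and of the current samples. Our proof covers this setting with the same constants. Identities \eqref{eq:avg} and \eqref{eq:split} hold for every realization. The bound $\rms{MQ}\le\sqrt{1-p}\,\rms{M}$ is applied only to $M=\Theta^{(t)}-\bT^{(t)}-\eta(G-H)$, which is independent of $Q$, so it follows by conditioning on $M$. The bound $\rms{HQ}\le\bar\tau$ follows by conditioning on $\bt^{(t)}$.

\subsection{Separating Bias and Noise}
\label{app:noise}

This refinement is not needed for Theorem~\ref{thm:main}. Take the mixing matrices to be deterministic. The left-hand side of Assumption~\ref{ass:het} is the sum of a bias term, with $\nabla f_j$ in place of $\nabla F_j$, and a noise term, with $\nabla F_j-\nabla f_j$ in place of $\nabla F_j$. Let $b^2$ and $v^2$ be their respective suprema over $\theta$ and $t$. Then $b\le\bar\tau$ and $v\le\min\{\bar\tau,\bar\sigma\}$.

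\begin{proposition}
Theorem~\ref{thm:main} remains true with $\bar\tau^2$ replaced by $\frac43b^2+pv^2$ in its conclusions.
\end{proposition}

\begin{proof}
Write \eqref{eq:split} as its conditional mean under $\EE_t$ plus a centered part. These two parts are orthogonal for $\rms{\cdot}$. The conditional mean and the centered part of $G-H$ each have norm at most $Lc_t$, and those of $HQ$ have norms at most $b$ and $v$. The estimates in Lemma~\ref{lem:consensus}, followed by the convexity of the square, give
\begin{align*}
c_{t+1}^2&\le\Big(\big(1-\tfrac p3\big)c_t+\eta b\Big)^2+\Big(\tfrac p8c_t+\eta v\Big)^2\\
&\le\big(1-\tfrac p3\big)c_t^2+\tfrac3p\eta^2b^2+\tfrac{p^2}{32}c_t^2+2\eta^2v^2
\le\big(1-\tfrac p4\big)c_t^2+\eta^2\big(\tfrac3pb^2+2v^2\big).
\end{align*}
By induction, $c_t^2\le\frac{\eta^2}{p^2}(12b^2+8pv^2)\le\frac{9\eta^2}{p^2}\big(\frac43b^2+pv^2\big)$. This replaces Lemma~\ref{lem:consensus}, which is the only place where Assumption~\ref{ass:het} was used.
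\end{proof}

Thus $\bar\tau$ in the rates can be replaced by a quantity of order $b+\sqrt p\,v$. Bounding $v$ by $\bar\sigma$ gives, under the assumptions of Section~\ref{sec:prelim}, the convex and non-convex rates of \citet{dandi}, whose relative heterogeneity is $b$.

\end{document}
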